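# Trading Rank for Locality in Formal Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe's $k$-local grammars allow at most $k$ kinds of rewriting in any one derivation, and are polynomially learnable once both $k$ and the rank of the grammar are fixed. We ask whether rank can be traded for locality: over a fixed alphabet, is there a single $k$ such that every context free language has a $k$-local grammar of *some* rank? For Ranked Node Rewriting Grammars the answer is no, already over two letters. For the larger class of (non-erasing) Linear Context Free Rewriting Systems, where fan-out plays the part of rank, the answer depends on the alphabet. Over two letters every context free language has a 78-local grammar, of possibly very large size and fan-out. Over three letters no $k$ suffices. Both negative results hold in a strong form: for the languages we construct, unlimited rank or fan-out lowers the locality by at most a constant factor.

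## 1 Introduction

A constraint on grammars can help to explain language acquisition only if it excludes something. Abe [1], [2] proposed the constraint of "$k$-locality", which bounds the number of different rewritings within a derivation. He showed that the $k$-local Ranked Node Rewriting Grammars (RNRG's) of rank $j$ are polynomially learnable for each fixed $j$ and $k$. He went on to suggest that natural languages may all be $k$-local for one fixed $k$, by way of grammars less concise than those a linguist would write.

This suggestion leaves open what else those less concise grammars may change. A nonterminal of high rank has many argument positions. A grammar can use them to record information that would otherwise require many nonterminals and rules. Might every language then be $k$-local, for one $k$, once the rank is high enough?

In this paper we settle the question for context free languages over every fixed alphabet. We treat both RNRG's and the Linear Context Free Rewriting Systems (LCFRS's) that contain them. The table shows whether one $k$ suffices for all context free languages.

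| Alphabet | RNRG's of any rank | LCFRS's of any fan-out |
|---|---|---|
| one letter | yes (trivially) | yes (trivially) |
| two letters | no (Theorem 4.1) | yes, $k=78$ (Theorem 6.1) |
| three or more | no | no (Theorem 5.1) |

## 2 Grammars and Their Locality

### 2.1 Two Classes of Grammars

**Definition 2.1 (LCFRS [12], [13])** *Each nonterminal of an LCFRS derives tuples of strings with a fixed number of components, called its fan-out. A rule has the form*
$$A(\alpha_1,\dots,\alpha_d)\leftarrow B_1(\vec x_1),\dots,B_r(\vec x_r).$$
*The variables on the right are distinct. The $\alpha_i$ are possibly empty strings of letters and variables, and each variable occurs exactly once in $\alpha_1\cdots\alpha_d$. The start symbol $S$ has fan-out 1 and occurs on no right side. Its rules are called initial. The fan-out of the grammar is the largest fan-out of a nonterminal.*

The components derived at a node of a derivation tree occupy disjoint intervals of the sentence. If two nodes $y,y'$ are incomparable, the rest of the derivation puts their components in a left-to-right order that does not depend on the subderivations at $y$ and $y'$. We call a grammar *well-nested* if this order never contains an alternation $y,y',y,y'$.

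An RNRG [1] starts from an initial tree. It rewrites a nonterminal node of rank $j$ into a tree with $j$ open edges, to which the subtrees of that node are reattached in order. We may read a tree with $j$ open edges as the $j+1$ strings that these edges separate. An RNRG of rank $j$ then becomes an LCFRS of fan-out $j+1$, with its initial trees as initial rules. This LCFRS is well-nested, because two nonterminal nodes in a tree either lie side by side, or one lies within a single subtree of the other. Rank 0 gives the context free grammars.

### 2.2 Locality

**Definition 2.2 (Abe [1])** *The kind of an edge in a derivation tree consists of the rule at its upper end, the rule at its lower end, and the position in the former at which the latter is applied. A grammar is $k$-local if no derivation has more than $k$ kinds of edges.*

A derivation of a $k$-local grammar thus uses at most $k$ non-initial rules, each with at most $k$ nonterminals on its right side. The number of letters in a rule is not restricted. A finite union of $k$-local grammars is $k$-local, provided that they share only the start symbol.

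**Example 2.1** *For $m\ge2$, the language $(a^*b)^m$ has $m$ independent repetitions. Yet it has the following 9-local RNRG of rank $m-1$, written as an LCFRS:*
$$S(x_1b\cdots x_mb)\leftarrow A(\vec x),\qquad A(\varepsilon,\dots,\varepsilon)\leftarrow,$$
$$A(ax_1,x_2,\dots,x_m)\leftarrow A(\vec x),\qquad A(\varepsilon,x_1,\dots,x_{m-2},x_{m-1}x_m)\leftarrow A(\vec x).$$

Over one letter, a context free language is a finite union of sets $a^i(a^p)^*$, and so is 3-local. This gives the first row of the table.

## 3 Mirror Languages

Both lower bounds use one family of languages. Let $K$ be generated by
$$E\to 0E0\mid 1E1\mid \circ EE\mid \#.$$

**Definition 3.1** *A code with $m$ types consists of $4m$ distinct words $h_t(\gamma)$ of a common length $\ell$, where $1\le t\le m$ and $\gamma\in\{0,1,\circ,\#\}$. Its mirror language is $L_h=h_1(K)h_2(K)\cdots h_m(K)$.*

The obvious context free grammar for $L_h$ has one nonterminal for each type. That nonterminal has four rules and five occurrences on right sides. Hence the grammar is $20m$-local.

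Let $T_1,\dots,T_m$ be trees in which every vertex has zero or two children. (We say "vertex" for these trees and "node" for derivations.) A *labeling* gives each vertex a word $u\in\{0,1\}^\lambda$. The word of a leaf is $u\#u^R$. The word of an inner vertex is $u\circ w_1w_2u^R$, where $w_1,w_2$ are the words of its children. Encoding the word of $T_t$ by $h_t$ and concatenating, we obtain a sentence of $L_h$ with $m$ *parts*.

Each vertex owns two intervals of this sentence. One encodes $u\circ$ or $u\#$, and the other encodes $u^R$. Their total length is $\Lambda=(2\lambda+1)\ell$. For a node $y$ in a derivation of the sentence, let $\mu_t(y)$ be the number of letters of part $t$ derived at $y$, divided by $\Lambda$.

In Sections 3 to 5, $G$ is an LCFRS for $L_h$ with $N$ nonterminals, fan-out $f$, and at most $r$ nonterminals on any right side. We put $J=8f+1$. We always take $\lambda$ so large that $\Lambda$ exceeds the number of letters in any rule by at least $2rf\ell$.

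The following lemma says that $G$ has to respect the trees. Its first step is a counting argument in the manner of the interchange lemma [9]; see [3] for a related tool for LCFRS's.

**Lemma 3.1** *Fix $G$ and $T_1,\dots,T_m$. For all sufficiently large $\lambda$ there is a labeling with the following property. In every derivation of its sentence, each $\mu_t(y)$ is within $2f$ of a sum of at most $J$ terms $\pm|T'|$. Here each $T'$ is the full subtree at some vertex of $T_t$, and $|T'|$ is its number of vertices.*

*Proof:*

1. Let $n$ be the total number of vertices. A *placement* is a nonterminal together with an interval for each of its components. There are at most $N(n\Lambda+1)^{2f}$ placements. A placement *splits* a vertex $v$ if it covers one interval of $v$ and is disjoint from the other.

   Fix a placement that splits $v$. Suppose that two labelings differ only at $v$, and that each has a derivation with a node so placed. Exchanging the two subderivations gives a sentence in which the intervals of $v$ carry different labels. This is impossible, since the parse of a word of $K$ is determined by the positions of its bits, $\circ$'s and $\#$'s.

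   So the placement occurs for at most a fraction $2^{-\lambda}$ of the labelings. For large $\lambda$ we have $nN(n\Lambda+1)^{2f}2^{-\lambda}<1$. Hence there is a labeling for which no node of any derivation splits any vertex.

2. Take this labeling and a node $y$. The intervals of $y$ have at most $2f$ endpoints. Call a vertex *cut* if one of these endpoints falls strictly inside one of its intervals. At most $2f$ vertices are cut, and every other vertex is entirely covered by $y$ or entirely uncovered. If $I$ is the set of entirely covered vertices of $T_t$, then $\mu_t(y)$ is within $2f$ of $|I|$.

3. Consider the edges of $T_t$ with exactly one end in $I$. At most $6f$ of them meet a cut vertex. Each of the others joins a covered vertex to an uncovered one. A parent and a child own adjacent intervals, so each such edge accounts for a different endpoint of $y$. There are thus at most $8f$ edges in all.

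   The indicator function of $I$ is a signed sum of the indicators of the subtrees below these edges, plus that of $T_t$ if the root is in $I$. Summing over the vertices proves the lemma. □

## 4 Rank Does Not Replace Locality

**Theorem 4.1** *For every $m$ there is a language over $\{a,b\}$ that has a $20m$-local context free grammar, but has no $k$-local well-nested LCFRS for any $k<m/2$. In particular, for such $k$ it has no $k$-local RNRG of any rank.*

We show that each type needs a nonterminal that occurs on two different branches, and that no such nonterminal serves three types. The conflict between branching and material in three separate regions is familiar from the copying theorems of [4] and [8]. A reduction from well-nested to non-branching grammars is also used in [14].

*Proof:*

1. Let $\ell=4m+2$, and use the codewords $ba^ib^{\ell-1-i}$ for $1\le i\le 4m$. A maximal run of $a$'s identifies its codeword. Hence a codeword of type $t$ can occur as a factor of a sentence only within part $t$.

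   Let $G$ be a well-nested LCFRS for $L_h$. Let every $T_t$ be the complete binary tree with $d$ levels, for a large $d$. Fix a derivation of the sentence given by Lemma 3.1.

2. Say that a node *carries* $t$ if one of its components contains a codeword of type $t$. A node that does not carry $t$ derives at most $2f\ell$ letters of part $t$. We claim that some $N+1$ pairwise incomparable nodes carry $t$.

   Suppose not. Start with the set containing only the root. Repeatedly replace a member by those of its children that carry $t$, until the set is empty. The set never has more than $N$ members. The sum of $\mu_t$ over it falls from $2^d-1$ to 0, in steps of at most 1 by our convention on $\Lambda$.

   By Lemma 3.1, this sum is always within $2fN$ of a sum of at most $JN$ terms $\pm(2^e-1)$ with $1\le e\le d$. So every integer from 0 to $2^d-1$ is within $2fN+1$ of such a sum, and
   $$2^d\le(4fN+3)(2d+1)^{JN}.$$
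   This is false for large $d$, which proves the claim. Consequently, two incomparable nodes that carry $t$ have the same nonterminal $A_t\neq S$.

3. Suppose that $A_s=A_t=A_u=A$ with $s<t<u$. Take incomparable nodes $y,y'$ with nonterminal $A$. For each $e\in\{s,t,u\}$, take a subderivation of $A$ in which some component, say number $i_e$, contains a codeword of type $e$.

   Any of these subderivations may be put at $y$, and any at $y'$, and the result is a sentence of $L_h$. Therefore component $i_t$ of either node comes after component $i_s$ and before component $i_u$ of the other.

   By symmetry, assume that component $i_t$ of $y$ precedes component $i_t$ of $y'$. Then
   $$(y',i_s),\ (y,i_t),\ (y',i_t),\ (y,i_u)$$
   occur in this order, contradicting well-nestedness.

The derivation therefore contains at least $m/2$ nonterminals other than $S$, and so at least $m/2$ kinds of edges. □

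## 5 Over Three Letters, Neither Does Fan-Out

**Theorem 5.1** *For every $m\ge3$ there is a language over $\{a,b,c\}$ that has a $20m$-local context free grammar, but has no $k$-local LCFRS, of any fan-out, for any $k<2m/3$.*

Without well-nestedness, one nonterminal can work on all the parts at once. We show that it cannot keep them in step when their trees branch at incommensurable rates.

A *window* $W$ in a derivation is the subtree at a node, with the subtree at no more than one proper descendant removed. We write $\mu(W)\in\mathbb R^m$ for the vector of its numbers of letters in the $m$ parts, divided by $\Lambda$. Its *mass* $|\mu(W)|$ is the sum of these coordinates.

**Lemma 5.1** *Let $G$ be any LCFRS for $L_h$. There is a set $H$ of rules with the following property. For each $t$ there are windows $W_1,W_2,\dots$, in derivations whose set of non-initial rules is exactly $H$, such that $|\mu(W_i)|\to\infty$ and $\mu(W_i)/|\mu(W_i)|$ tends to the $t$-th unit vector.*

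*Proof:*

1. Let $p_t$ be the $t$-th prime. For each integer $\nu\geq 1$, take the complete $p_t$-ary tree whose number of leaves lies in $[\nu,p_t\nu)$. Obtain $T_t$ by replacing each inner vertex with a comb of $p_t-1$ binary vertices. Choose a sentence by Lemma 3.1, and a derivation of it. Keep infinitely many $\nu$ for which these derivations have the same set $H$ of non-initial rules.

2. Every subtree of $T_t$ has $2ip_t^e-1$ vertices, for some $e$ and some $i\le p_t$. Let $D_p$ be the set of sums of at most $2J(2p_m+1)$ terms $\pm p^e$ with $e\in\mathbb Z$. By Lemma 3.1, $\mu_t(W)$ is within $4f$ of $D_{p_t}$ for every window $W$.

   The set $D_p$ consists of rationals and is invariant under multiplication by integer powers of $p$. It is also closed. To see this, take a convergent sequence in $D_p$. Pass to a subsequence in which the number of terms and their signs are constant, and each exponent is constant or tends to $\pm\infty$. The terms whose exponents tend to $+\infty$ have a bounded sum divisible by ever higher powers of $p$, so that sum is eventually 0. The limit is therefore the sum of the constant terms.

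3. Put $C=2r+1$. A window $W$ of mass $n>0$ can be partitioned into at most two nodes and at most $C$ windows of mass at most $n/2$.

   Indeed, let $z$ be a lowest node of $W$ such that the portion of $W$ at or below $z$ has mass greater than $n/2$. Let $z'$ be the lowest common ancestor of $z$ and the removed subtree, or $z$ itself if nothing was removed. Deleting $z$ and $z'$ leaves the required windows.

4. Let $\Omega$ be the set of limits of $\mu(W_i)/|\mu(W_i)|$, over all sequences of windows in our derivations whose masses tend to infinity. This set is compact. The whole derivations show that it contains a point with all coordinates positive. It thus suffices to prove that every extreme point $\omega$ of its convex hull is a unit vector, for then all $m$ unit vectors must belong to $\Omega$.

   Such an $\omega$ lies in $\Omega$. Fix windows $W_i$ of masses $n_i\to\infty$ with $\mu(W_i)/n_i\to\omega$. Suppose that $\omega_s,\omega_t>0$ with $s\ne t$, and put $p=p_s$ and $q=p_t$. After passing to a subsequence, there are integers $a_i,b_i$ with $n_i/p^{a_i}\to\alpha>0$ and $n_i/q^{b_i}\to\beta>0$.

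5. Call $\theta>0$ *attainable* if, along some subsequence, there are windows $W_i'$ with $\mu(W'_i)/n_i\to\theta\omega$. By step 2, every attainable $\theta$ satisfies
   $$\theta\omega_s\alpha\in D_p\quad\text{and}\quad\theta\omega_t\beta\in D_q.\tag{1}$$

   The number 1 is attainable. Given an attainable $\theta$, partition its windows by step 3. Pass to a subsequence on which the number of pieces is constant and the vector of each piece, divided by $n_i$, converges. The two deleted nodes have total mass at most 2, so these limits add up to $\theta\omega$. Each nonzero limit is a positive multiple of a point of $\Omega$. Since $\omega$ is extreme, each is a multiple of $\omega$.

   The largest piece thus gives an attainable number in $[\theta/C,\theta/2]$. By iteration, every interval $[\delta/C,\delta]$ with $0<\delta\le1$ contains an attainable number.

6. Choose $\gamma>0$ so that $\gamma\omega_s\alpha/(\omega_t\beta)$ is irrational. Since $\log p/\log q$ is irrational, there are positive integers $e_i,g_i$ with $p^{e_i}/q^{g_i}\to\gamma$. Choose attainable $\theta_i$ with $p^{e_i}\theta_i\in[1/C,1]$. Along a subsequence, $p^{e_i}\theta_i\to\theta^*>0$, and so $q^{g_i}\theta_i\to\theta^*/\gamma$.

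   By (1) and step 2, we have $\theta^*\omega_s\alpha\in D_p$ and $\theta^*\omega_t\beta/\gamma\in D_q$. These are positive rationals whose ratio is irrational, a contradiction. □

*Proof of Theorem 5.1:* Recall that the Parikh vector of a word lists how often each letter occurs in it. Consider codes in which the four words of type $t$ have the same Parikh vector $v_t$, and in which $v_1,\dots,v_m$ are the vertices of a convex $m$-gon in the plane $x+y+z=\ell$. Let $V$ be the cone that these vectors generate. Let $G$ be a $k$-local LCFRS for $L_h$, and take $H$ from Lemma 5.1.

1. We use the usual balance equations for rule counts (cf. [5]). For $x\in\mathbb R^H$, put $\psi(x)=\sum_\rho x_\rho\psi_\rho$, where $\psi_\rho$ is the Parikh vector of the letters written in rule $\rho$. Define a matrix $M$ whose entry $M_{A\rho}$ is the number of occurrences of $A$ on the left of $\rho$ minus the number on the right. Put $Z=\{x\ge0\mid Mx=0\}$. We claim that $\psi(Z)=V$.

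2. The cone $Z$ is generated by integer vectors. Given an integer vector $x\in Z$, take $x_\rho$ copies of each rule $\rho$. Since $Mx=0$, we can attach the copies bijectively to matching nonterminal occurrences on their right sides. Every copy then has one parent, so each connected component has exactly one cycle.

   Cutting this cycle gives a piece of derivation leading from a nonterminal $A$ back to $A$. As $A$ occurs in a derivation, the piece can be inserted there any number of times. The Parikh vectors of all sentences lie in the closed cone $V$, so that of the piece does too. Hence $\psi(Z)\subseteq V$.

3. Fix $t$, and let $x_i$ count the non-initial rules in the window $W_i$ of Lemma 5.1. The vectors $Mx_i$ are bounded. The letters of a window fill at most $2f$ intervals, so $\psi(x_i)$ differs from $(\Lambda/\ell)\sum_s\mu_s(W_i)v_s$ by a bounded vector.

   Dividing by $\Lambda|\mu(W_i)|/\ell$, we find that $(v_t,0)$ is a limit of points $(\psi(x),Mx)$ with $x\ge0$. These points form a finitely generated cone, which is closed. Hence $v_t\in\psi(Z)$, and the claim follows.

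4. We finish by counting parameters, as in the lower bound of [6] for generic polygons. The matrix $M$ has at most $k$ columns, at most $k$ nonzero rows, and integer entries between $-k$ and 1. So for a given $k$ only finitely many cones $Z$ can arise, *whatever the fan-out*. Fix a finite generating set for each of them.

   Each $v_t$ spans an extreme ray of $\psi(Z)$, and so is a positive multiple of $\psi(z_t)$ for some generator $z_t$. Thus $v_t/\ell$ equals $\psi(z_t)$ divided by its coordinate sum. The point $(v_1/\ell,\dots,v_m/\ell)$ has $2m$ free coordinates. We have shown that it lies in the image of one of finitely many rational maps, whose variables are the at most $3k$ entries of the $\psi_\rho$.

5. Let $k$ be the largest integer below $2m/3$. Any $2m$ rational functions of $3k$ variables are algebraically dependent, so each of these images lies in the zero set of a nonzero polynomial.

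   The convex $m$-gons inside the triangle $x+y+z=1$, $x,y,z>0$ form a nonempty open set. One of them therefore has rational vertices and avoids all these zero sets. Multiply it by a common denominator $\ell$ to obtain the $v_t$. Each $v_t$ has three positive coordinates, so there are four distinct words with Parikh vector $v_t$. The resulting language $L_h$ has no $k$-local LCFRS. □

## 6 Over Two Letters, Locality 78 Suffices

A cone in the plane has only two extreme rays, so the preceding argument gives no unbounded lower bound over two letters. For context free languages, no other argument can give one either.

**Theorem 6.1** *Every context free language $L\subseteq\{a,b\}^*$ has a 78-local LCFRS. This grammar is a finite union of LCFRS's with at most 18 rules each.*

The grammar will introduce letters in batches of two fixed compositions and arrange them afterwards. With so few nonterminals, it cannot force its rules to be applied in the intended order. It therefore carries spare letters, with which any unintended derivation is completed to a sentence of $L$.

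### 6.1 Loops

The empty word, if present, gets an initial rule of its own. Take a grammar in Chomsky normal form for the rest of $L$. As in Parikh's proof [10], we fix a set $U$ of nonterminals and consider the parse trees whose set of labels is exactly $U$. It suffices to cover their yields by finitely many grammars of the stated kind whose languages lie within $L$.

A *loop at $A$* is a parse tree with root $A$ and labels in $U$, in which one non-root leaf labeled $A$ is left unexpanded. That leaf is the *hole*, and it is not counted as a node. The loop yields a pair $(x,y)$, and its *weight* is the Parikh vector of $xy$, which is nonzero.

An *$A$-pump* is any pair $(x,y)$ with $A\Rightarrow^*xAy$, including $(\varepsilon,\varepsilon)$. The $A$-pumps are closed under the product $(x,y)(x',y')=(xx',y'y)$. A loop or pump can be inserted above any node with the same label, and a loop contained in a tree or in another loop can be deleted.

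**Lemma 6.1** *For all $n,h\ge1$ there is a number $B(n,h)$ with the following property. Every parse tree or loop with labels in $U$ and more than $B(n,h)$ nodes contains $h$ consecutive loops at one nonterminal, with at most $B(n,h)$ nodes in all, whose weights are each $0$ modulo $n$.*

*Proof:* Color each node by its label and by the Parikh vector, modulo $n$, of the letters below it. Among $c=(h+1)|U|n^2$ nodes on a path, some $h+1$ have the same color.

If some subtree without the hole has at least $c$ levels, use a longest path in a minimal such subtree, which has fewer than $2^c$ nodes. Otherwise every subtree without the hole has fewer than $2^c$ nodes. An object with more than $c2^c$ nodes is then a loop with at least $c$ nodes on the path to its hole, and we use the first $c$ of them. So $B(n,h)=c2^c$ will do. □

If there are no loops, the lemma leaves finitely many trees, and we give each yield an initial rule. Otherwise, the case $n=h=1$ shows that the weight of every loop is a sum of weights of loops of bounded size. Hence there are two *extreme loops*, whose weights $P_1,P_2$ generate a cone containing the weights of all loops.

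If $P_1,P_2$ are independent, let $n=|\det(P_1,P_2)|$. If not, let $n$ be the coordinate sum of $P_1$, and take $n_2=0$ in what follows. Call a loop *aligned* if its weight is $0$ modulo $n$. Its weight is then uniquely $n_1P_1+n_2P_2$, with nonnegative integers $n_1,n_2$.

**Definition 6.1** *Put $R=B(n,1)$ and $D=B(n,(|U|+1)R^2)$. A loop is good if it is aligned, has at most $D$ nodes, and each of $n_1,n_2$ is either 0 or at least $R$. Its support is $\{i\mid n_i>0\}$. A base tree is a parse tree of a sentence, with label set exactly $U$ and at most $D$ nodes.*

**Lemma 6.2** *Every parse tree of a sentence with label set $U$ arises from a base tree by repeated insertion of good loops.*

*Proof:* Take $R^2$ consecutive aligned loops with at most $D$ nodes in all, and divide them into $R$ runs of $R$ loops. If some run has $n_1=0$ or $n_2=0$, then that run is a good loop. Otherwise all $R^2$ loops together form a good loop.

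By Lemma 6.1, a tree with more than $D$ nodes therefore contains $|U|+1$ disjoint good loops. Mark one node with each label, delete a good loop containing no marked node, and repeat. □

A *batch of sort $i$* is a set of letter occurrences with Parikh vector $P_i$. Let $F$ be a good loop. By Lemma 6.1 with $h=1$, there is a chain $F_0,F_1,\dots,F_g=F$ in which $F_0$ is empty and each stage inserts an aligned loop with at most $R$ nodes. The letters of each $F_e$ keep their order, and their side of the hole, in $F$.

Divide the letters added at each stage into batches, at most $R$ per stage, and list all the batches by stage. For each $i$ in the support of $F$, call the last $R$ batches of sort $i$ *reserved*. Call the other batches *scripted*, and let $\sigma_F\in\{1,2\}^*$ list their sorts in order.

**Lemma 6.3** *For every $s\le|\sigma_F|$, some $F_e$ consists of the first $s$ scripted batches and at most $R$ further batches of each sort in the support of $F$.*

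*Proof:* Take the least $e$ such that $F_e$ contains the first $s$ scripted batches. If the further batches of sort $i$ are all reserved, there are at most $R$ of them. Otherwise the first of them is scripted and comes after the $s$-th scripted batch. All of them were then added at stage $e$, so again there are at most $R$. □

### 6.2 The Grammar

*Proof of Theorem 6.1:* We build one grammar for each base tree $T$.

1. **States.** A *slot* is a pair $(A,i)$ with $A\in U$ and $1\le i\le D$. A *state* assigns a pair of strings to each slot. It is *sound* if every slot $(A,i)$ holds an $A$-pump. States are multiplied slot by slot.

   For each good loop $F$, assign distinct slots with matching labels to the nodes of $F$. Let $F[\xi]$ be the pair obtained by inserting above each node the content of its slot in the state $\xi$. Define the string $T[\xi]$ in the same way, except that the unassigned slots are inserted too, above fixed nodes with matching labels.

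   A nonterminal $X$ derives states. The first three rules are
   $$S(T[\xi])\leftarrow X(\xi),\qquad X(\text{empty state})\leftarrow,\qquad X(\xi\xi')\leftarrow X(\xi),X(\xi').$$

   A batch is stored with one letter in each component, the $a$'s first. To *discharge* a batch of sort $i$ is to arrange its components as the pair of the $i$-th extreme loop, in a fixed slot with the matching label. This gives a sound state, both when the batch is present and when its components are all empty.

2. **Jobs.** Fix a nonempty $I\subseteq\{1,2\}$. A *job* is a good loop $F$ with support $I$, together with a target slot for its root label. Number the jobs $t=1,2,\dots$. The *script* of job $t$ is $0^t\sigma_F$. Let $d\ge1$ exceed the length of every script.

   We introduce a nonterminal $Y_I$, whose components are grouped as follows:

   - one state, called the *waste*;
   - for each word $\eta\in\{0,1,2\}^*$ of length at most $d$, a *main block* with room for a state and for $R$ batches of each sort in $I$;
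   - for each such $\eta$ ending in $i\in\{1,2\}$, a *side block* with room for one batch of sort $i$.

3. **Loading and stepping.** The *load* rule $Y_I\leftarrow X$ puts its argument, and $R$ new batches of each sort in $I$, into main block $\varepsilon$. It leaves everything else empty.

   For each $c\in\{0,1,2\}$ there is a *step* rule $Y_I\leftarrow Y_I$, which acts as follows.

   - It moves main block $\eta$ to the main block indexed by $c\eta$, truncated to its first $d$ letters. Blocks with the same destination are concatenated componentwise.
   - It moves side block $\eta$ to $c\eta$ if $|\eta|<d$. Otherwise it discharges that block and multiplies the result into the waste.
   - If $c\ne0$, it puts a new batch of sort $c$ into side block $c$.

   Blocks that receive nothing become empty.

   The *history* of a derivation of $Y_I$ lists the steps taken since the load, latest first. Let $\eta$ be the history truncated to its first $d$ letters. The following facts hold by induction on the number of steps. Main block $\eta$ holds exactly what was loaded. The side blocks indexed by prefixes of $\eta$ are full. All other blocks are empty. The waste is sound if the batches are discharged as above, and it is empty if the history has length at most $d$.

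4. **Finishing.** Let job $t$ have loop $F$, and let $\sigma'$ be the prefix of $\sigma_F$ of length $s\ge1$. We say that side block $0^t\sigma'$ *stands for* the $s$-th scripted batch of $F$. For each main block $\eta$ that begins with exactly $t$ zeros, we prescribe a pair of strings of variables.

   - Suppose that $\eta$ is the script of job $t$. The pair spells $F[\xi]$, where $\xi$ is the state in block $\eta$. It takes the scripted batches from the side blocks that stand for them, and the reserved batches from block $\eta$.
   - Suppose that $\eta$ is not the script. The prefixes of $\eta$ that stand for batches stand for the first $s$ scripted batches of $F$, for some $s\ge0$. The pair spells the loop $F_e$ of Lemma 6.3. It takes those $s$ batches from their side blocks, and the further batches from block $\eta$.

   All the pairs prescribed for job $t$ place their side block variables in the order, and on the side, given by $F$. So we can merge them into a single pair $\Pi_t$. First write the variables of all the side blocks that stand for batches of job $t$, arranged as in $F$. Then insert the prescribed variables of each main block into the proper gaps, independently for each block.

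   Suppose that the truncated history is $\eta$. By step 3, $\Pi_t$ evaluates to the pair prescribed for $\eta$ if $\eta$ begins with exactly $t$ zeros. Otherwise it evaluates to $(\varepsilon,\varepsilon)$.

   The *finish* rule $X\leftarrow Y_I$ outputs the product, in any fixed order, of:

   - the waste;
   - each $\Pi_t$, in the target slot of job $t$;
   - the discharge of each batch, in any block, that is used in no $\Pi_t$;
   - each pair in a main block's state that is used in no $\Pi_t$, left in its own slot.

   Every variable occurs exactly once, as Definition 2.1 requires.

5. **Only sentences of $L$ are derived.** If the loaded state is sound, then every factor of this product is sound, whatever the history. By induction, $X$ derives only sound states. For a sound state $\xi$ we have $T[\xi]\in L$.

6. **All the required sentences are derived.** Call an $A$-pump *available* if, for every slot $(A,i)$, $X$ derives the state that holds this pump in that slot and is empty elsewhere. The empty pump is available, and so is any product of available $A$-pumps.

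   Suppose that each node of a good loop $F$ is given an available pump. By the product rule, $X$ derives the state $\xi$ that holds these pumps in the slots of $F$ and is empty elsewhere. Load $\xi$, take steps whose history is the script of a job for $F$, and finish. Every factor except one is empty, and the result holds $F[\xi]$ in the target slot of that job. Hence $F[\xi]$ is available.

   A tree obtained from $T$ by inserting good loops has a stack of good loops above each node of $T$. Each of these loops has similar stacks above its own nodes, and so on. By induction on this nesting, every stack yields an available pump. So the grammar derives the yield of the tree. By Lemma 6.2, the union of the grammars over all $U$ and $T$, with the rule for the empty word if needed, generates $L$.

7. **Counting.** There are three rules in step 1 and five for each of the three sets $I$, making 18. The nonterminal $X$ has five rules and six occurrences on right sides. Each $Y_I$ has four rules and four occurrences. So there are at most $5\cdot6+3\cdot4\cdot4=78$ kinds of edges. □

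## 7 Discussion: Locality as a Constraint on Languages

For RNRG's, the hypothesis that all natural languages are $k$-local has content even when no bound on rank accompanies it. For every $k$, Theorem 4.1 gives a context free language that the hypothesis excludes at all ranks together.

For LCFRS's of unrestricted fan-out, the content of the hypothesis depends on how sentences are spelled. Recoding a language of Theorem 5.1 in two letters lowers its locality from at least $2m/3$ to at most 78. Similarly, the languages of Theorem 4.1 are all 78-local once well-nestedness is dropped. Thus crossing components can save an unbounded amount of locality, even on languages that do not need them in order to be generated.

Theorem 6.1 does not give a polynomial learning algorithm for context free languages. Abe's theorem requires a fixed rank, and our construction gives no polynomial bound on either fan-out or size. We leave open whether Theorem 6.1 extends to all LCFRS languages over two letters, and whether regular languages can serve as witnesses in Theorems 4.1 and 5.1.

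## 8 Conclusions

We have determined, for each alphabet size, whether unrestricted rank or fan-out brings all context free languages within one level of locality.

The closest earlier result is Theorem 4.1 of [1]. It argues informally that the locality hierarchy is strict at each fixed rank, using languages and alphabets that vary with the rank. Gruska's hierarchies by numbers of nonterminals and rules [7] concern context free grammars alone. Our lower bounds use a fixed alphabet, and each witness resists all ranks and all finite unions at once.

In the other direction, it is known that a fixed number of nonterminals suffices for matrix grammars with appearance checking and erasing rules [11]. Theorem 6.1 bounds the number of rules in each member of a finite union, in a non-erasing formalism. Theorem 5.1 shows that its restriction to two letters cannot be removed.
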